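# On the complexity of coupling rows in the entropy bounds for the balanced minimum evolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy bounds $LB(\alpha)$ of Catanzaro, Frohn and Pesenti for the *Balanced Minimum Evolution Problem* (BMEP) optimize each row of the path-length matrix separately. We determine how many rows can be optimized jointly and exactly. For every fixed rational $\alpha\in(0,1]$, two rows are $\mathcal{NP}$-hard, and so is deciding whether a given pairing of the rows improves the bound at all. For $\alpha=0$, any fixed number of rows can be optimized in polynomial time. Hence the BMEP is polynomially solvable on matrices that become uniform after the deletion of a fixed number of taxa. In contrast, it is $\mathcal{NP}$-hard on the path-length matrix of a caterpillar extended by a single taxon whose distances are encoded in binary.

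*Keywords:* Balanced minimum evolution; Phylogenetics; Cross-entropy; Huffman coding; Computational complexity

## 1. Introduction

Let $\Gamma$ be a set of $n\ge 3$ *taxa*, and let $\mathbf D=(d_{ij})$ be a symmetric matrix indexed by $\Gamma$, with zero diagonal and positive entries elsewhere. A *phylogeny* of $\Gamma$ is an unrooted tree $T$ whose leaves are the taxa and whose internal vertices have degree three. Write $\sigma_{ij}$ for the number of internal vertices on the path between taxa $i$ and $j$, and call $(\sigma_{ij})$ the *path-length matrix* of $T$. The *Balanced Minimum Evolution Problem* (BMEP) asks for a phylogeny that minimizes

$$L(T)=\sum_{\{i,j\}\subseteq\Gamma}d_{ij}\,2^{-\sigma_{ij}}. \tag{1}$$

Fiorini and Joret [11] proved that the BMEP is $\mathcal{NP}$-hard, even for metric matrices, and Frohn [13] adapted their reduction to a prescribed tree shape. If $\mathbf D$ is *additive*, i.e., a tree metric, then the underlying tree is optimal [10]. Polynomially solvable and approximable instances are studied further in [5].

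The problem goes back to Pauplin [14] and to Desper and Gascuel [9]. Lower bounds on its optimum have been derived from linear [4,6], convex [7] and semidefinite [15] relaxations. Catanzaro, Frohn and Pesenti [3] interpreted (1) as a cross-entropy and obtained combinatorial bounds $LB(\alpha)$, where $\alpha\in[0,1]$ is the weight of an entropy term. These bounds allow each row of $(\sigma_{ij})$ to come from a different phylogeny, and they optimize each row by a Huffman-like recursion in $O(n\log n)$ time. The bound $LB(0)$ is tight when $\mathbf D$ is *uniform*, i.e., constant off the diagonal. The bound $LB(1)$ is tight when $\mathbf D$ is itself a path-length matrix, which is the case called additive in [3, Section 5].

A natural way to strengthen these bounds is to group the rows into blocks and require the rows of each block to come from one phylogeny. In this article we determine how far this can go, and how far the two tight cases can be extended.

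1. For every fixed rational $\alpha\in(0,1]$, optimizing a block of two rows is $\mathcal{NP}$-hard. So is deciding whether a given partition into pairs improves on $LB(\alpha)$, even for metric matrices with entries of size $O(n)$ (Proposition 4).
2. For $\alpha=0$, a block of $r$ rows can be optimized with $n^{O(r)}$ operations (Proposition 7). Thus the hardness in the first result is caused by the entropy term.
3. The BMEP is polynomially solvable if deleting a fixed number of taxa leaves a uniform matrix (Proposition 8). It is $\mathcal{NP}$-hard if deleting one taxon, whose distances are encoded in binary, leaves a path-length matrix (Proposition 9).

The hardness results concern exact values, and we claim no hardness of approximation. The constant in the exponent $O(r)$ is large, so the positive results are of a theoretical nature.

The reductions of [11,13] spread a graph over unboundedly many rows of $\mathbf D$, whereas ours have only one or two rows in which to store an instance. The one-row problem with $\alpha=1$ is closely related to geometric Huffman coding [2]. Huffman coding with two scenarios is $\mathcal{NP}$-hard [1], but that problem minimizes the larger of two costs measured from one root, while ours minimizes a sum of costs measured from two different leaves. Cueto and Matsen [8] studied the effect of one additional *rogue* taxon on the optimal phylogeny, and Proposition 9 uses their observation that such a taxon can force a caterpillar. To our knowledge, neither the complexity of their setting nor that of the block problem has been determined before.

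## 2. Notation and background

We write $\mathcal T$ for the set of phylogenies of $\Gamma$, and $\Gamma_i=\Gamma\setminus\{i\}$. In a *rooted binary tree* every non-leaf vertex has two children; a single leaf is allowed. By Kraft's theorem, nonnegative integers $h_j$ are the leaf depths of such a tree if and only if $\sum_j2^{-h_j}=1$. Deleting taxon $i$ from a phylogeny leaves a rooted binary tree with depths $\sigma_{ij}$. Hence a single row of a path-length matrix is characterized by

$$\sum_{j\in\Gamma_i}2^{-\sigma_{ij}}=1. \tag{2}$$

For a *block* $R\subseteq\Gamma$ and a real symmetric matrix $\mathbf M$, define

$$F_R^\alpha(T,\mathbf M)=\sum_{i\in R}\sum_{j\in\Gamma_i}(m_{ij}-\alpha\sigma_{ij})\,2^{-\sigma_{ij}}.$$

The *block problem* is to minimize this function over $T\in\mathcal T$.

We use two facts from [3, Section 3]. First, there are unique positive numbers $\pi_i$ such that the entries $\hat s_{ij}=d_{ij}-\log_2\pi_i-\log_2\pi_j$ of the *scaled matrix* $\hat{\mathbf S}$ satisfy $\sum_{j\in\Gamma_i}2^{-\hat s_{ij}}=1$ for all $i$. Second, with $K=\sum_i\log_2\pi_i$, every phylogeny satisfies

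$$L(T)=\tfrac12F^\alpha_\Gamma(T,\hat{\mathbf S})+\alpha\,\frac{3n-6}{2}+K.$$

Each partition $\mathcal R$ of $\Gamma$ therefore gives a lower bound

$$LB_{\mathcal R}(\alpha)=\frac12\sum_{R\in\mathcal R}\min_{T\in\mathcal T}F^\alpha_R(T,\hat{\mathbf S})+\alpha\,\frac{3n-6}{2}+K. \tag{3}$$

The partition into singletons gives $LB(\alpha)$. Merging blocks never decreases (3), and the partition $\{\Gamma\}$ gives the optimal value of the BMEP.

A *rooted caterpillar* is a single leaf or a rooted binary tree with leaf depths $1,2,\dots,N-1,N-1$. The following elementary fact will be used in Sections 4 and 5.

**Proposition 1.** *Let $A$ be a proper subset of the leaves of a rooted binary tree. Then $\sum_{j\notin A}2^{-h_j}\ge2^{-|A|}$, with equality if and only if the leaves in $A$ have depths $1,\dots,|A|$. Consequently, if $e_1<\dots<e_N$, every rooted binary tree minimizing $\sum_je_j2^{-h_j}$ is a rooted caterpillar.*

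**Proof.** The sum $\sum_{j\in A}2^{-h_j}$ is less than one. By repeatedly merging equal terms, we write it as a sum of at most $|A|$ distinct powers $2^{-h}$ with $h\ge1$. It is therefore at most $1-2^{-|A|}$. Equality holds exactly when no merge occurs and the exponents are $1,\dots,|A|$.

For the last claim, write

$$\sum_je_j2^{-h_j}=e_1+\sum_{k=1}^{N-1}(e_{k+1}-e_k)\sum_{j>k}2^{-h_j}.$$

All the inner sums attain their lower bounds exactly when $h_j=j$ for all $j<N$. $\square$

## 3. On coupling two rows when α is positive

In this section we show that the recursion of [3] has no polynomial-time extension to two rows, unless $\mathcal P=\mathcal{NP}$. The subtrees along the path between two taxa each satisfy a Kraft equality. We use these equalities to pass a binary number along the path and to test its digits.

A *dyadic set* is a set of integers of the form $c+\{0,g_1\}+\dots+\{0,g_k\}$, with $k\ge0$. It is given by the integer $c$ and by the list of its *generators* $g_i\in\{1,2,4,\dots\}$, which may repeat. A *chain* is a sequence of *steps* $(Y_k,X_k)$, $k=1,\dots,m$, each a pair of dyadic sets, with $X_m=\{0\}$.

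A *selection* chooses a subset of the generators of each of these sets, and hence elements $x_k\in X_k$ and $y_k\in Y_k$. With $x_0=0$, its *defects* are

$$\delta_k=x_k-x_{k-1}-y_k.$$

The chain is *solvable* if some selection has all defects equal to zero. In other words, a register starts at zero, and step $k$ adds an element of $Y_k$ and requires the result to lie in $X_k$.

**Proposition 2.** *Given a Boolean formula in conjunctive normal form, one can construct in polynomial time a chain such that*

1. *the chain is solvable if and only if the formula is satisfiable;*
2. *in either case, some selection satisfies $\sum_k2^{-k}\delta_k=0$, and some selection satisfies $\sum_k2^{k}\delta_k=0$.*

**Proof.** Let the variables be $1,\dots,N$, and let $Z=\sum_{i=0}^{2N}\{0,4^i\}$. Write $z_i$ for the base-four digits of $z\in Z$. The digit $z_{2v-1}$ stores the value of variable $v$, and the digits of even index are auxiliary. We will use the fact that a sum $\sum_i\varepsilon_i4^i$ with integers $|\varepsilon_i|\le3$ vanishes only if every $\varepsilon_i$ does.

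A *reset* is the step

$$\Big(\sum_{v=0}^{N}\{-4^{2v},0,4^{2v}\},\ Z'\Big),\qquad Z'=\{z\in Z:z_0=0,\ z_{2N}=1\}.$$

Both sets are dyadic. From $z\in Z$, a reset can reach exactly those elements of $Z'$ that have the same digits of odd index as $z$.

For $0\le i\le2N-2$ and $0\le\nu\le21$, the *filter* $(i,\nu)$ consists of the two steps

$$\big(\{0,32\cdot4^i\},\,X\big),\qquad\big(\{-32\cdot4^i,0\},\,Z\big),$$

where

$$X=4^i\{\nu+1,\dots,\nu+31\}+\sum_{\substack{0\le l\le 2N\\ l\notin\{i,i+1,i+2\}}}\{0,4^l\}.$$

The set $X$ is dyadic, with thirty generators equal to $4^i$.

Suppose that the register holds $z\in Z$, and put $u=z_i+4z_{i+1}+16z_{i+2}\le21$. The first step replaces $u$ by $u$ or by $u+32<64$, and changes no other digit. One of these two values lies in $\{\nu+1,\dots,\nu+31\}$ if and only if $u\ne\nu$. The second step can restore $z$. It can reach no other value, because no two elements of $Z$ differ by $2\cdot4^{i+2}$. Thus the filter can be passed exactly when $u\ne\nu$, and it leaves the register unchanged.

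The chain starts with $(Z,Z)$, which chooses a truth assignment, and ends with $(-Z,\{0\})$. In between, each clause contributes a reset followed by the filters $(2v-2,\,4\beta+16)$. There is one such filter for every variable $v$ and value $\beta\in\{0,1\}$ such that setting $v$ to $\beta$ makes no literal of the clause true.

After the reset, the sequence $z_0,z_2,\dots,z_{2N}$ must rise from 0 to 1 somewhere. The filters forbid precisely those rises that cross a variable whose value does not satisfy the clause. Hence the steps of a clause can be passed if and only if the stored assignment satisfies it. This proves Property 1.

To obtain Property 2, put the two steps $(\{0\},I),(\{0\},\{0\})$ both before and after the chain. Here $I=\{-2^P,\dots,2^P-1\}$ is the dyadic set with generators $1,2,\dots,2^P$. Solvability is unaffected. If $m$ is the new number of steps, then $X_1=X_{m-1}=I$. Let $M$ bound the absolute values of the elements of all the other sets, and choose the least $P$ with $2^P>3M2^m$.

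Take any selection with $x_1=x_{m-1}=0$. The integers $\sum_k2^{m-k}\delta_k$ and $\sum_k2^{k-1}\delta_k$ have absolute value less than $2^P$. The coefficient of $x_{m-1}$ in the first is $1$, and the coefficient of $x_1$ in the second is $-1$. Either sum can therefore be made zero by changing one of these two values. $\square$

**Example 1.** The filter $(0,20)$ forbids the digits $(z_0,z_1,z_2)=(0,1,1)$. For $N=1$ its intermediate set is $\{21,\dots,51\}$. The value 5 passes as $5\to37\to5$, and the value 21 passes unchanged. The value 20 is blocked, since neither 20 nor 52 belongs to the set.

We now encode a chain in two rows of a path-length matrix. We make the encoding symmetric in order to control the scaling afterwards.

**Proposition 3.** *Given a formula in conjunctive normal form, one can construct in polynomial time a set $\Gamma$ whose size is a power of two, an involution $j\mapsto j^*$ of $\Gamma$ without fixed points, taxa $s$ and $t=s^*$, and sets $\Sigma_j$, $j\in\Gamma_s$, each consisting of one or two consecutive positive integers, such that*

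1. *some phylogeny has $\sigma_{sj}\in\Sigma_j$ for all $j\in\Gamma_s$;*
2. *some phylogeny has both $\sigma_{sj}\in\Sigma_j$ and $\sigma_{tj^*}\in\Sigma_j$ for all $j\in\Gamma_s$ if and only if the formula is satisfiable.*

**Proof.** Take the chain of Proposition 2, with $m$ steps. In a phylogeny with $\sigma_{st}=2m$, a rooted binary tree hangs from each internal vertex of the path from $s$ to $t$. Call these trees *columns* $1,\dots,2m$. A taxon has *position* $(k,h)$ if it has depth $h$ in column $k$, and then

$$\sigma_{sj}=k+h,\qquad\sigma_{tj}=2m+1-k+h. \tag{4}$$

The *load* of a column is the sum of $2^{-h}$ over its taxa. By Kraft's theorem, an assignment of positions comes from a phylogeny if and only if every load equals one.

We create taxa with lists of one or two allowed positions, using an integer $H$ fixed below.

- Each generator $2^e$ of $X_k$, $k<m$, gives a taxon with list $\{(k,H-e),(k+1,H-e)\}$.
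- Each generator $2^e$ of $Y_k$ gives a taxon with list $\{(k,H-e),(k,H-e-1)\}$.

In both cases, the first position means that the generator is selected. Selecting a generator $2^e$ of $X_k$ moves a load $2^{e-H}$ from column $k+1$ to column $k$. Selecting a generator $2^e$ of $Y_k$ lowers the load of column $k$ by $2^{e-H}$. Hence column $k\le m$ has load $2^{-H}(\delta_k+C_k)$, where the integer $C_k$ depends neither on the selection nor on $H$.

Choose the least $H$ such that $2^H$ exceeds every generator and every $|C_k|$. For each term $2^e$ in the binary expansion of $2^H-C_k$, add a taxon with the single position $(k,H-e)$. The load of column $k$ is now

$$1+2^{-H}\delta_k. \tag{5}$$

Replacing a taxon with single position $(k,h)$ by two taxa with single position $(k,h+1)$ preserves (5). Do so until the number of taxa is one less than a power of two. Then give each taxon $j$ a twin $j^*$, whose list is the image of the list of $j$ under $k\mapsto2m+1-k$. Finally, add $s$ and $t$. Put $\Sigma_t=\{2m\}$, and for $j\ne s,t$ let $\Sigma_j$ be the set of values of $k+h$ on the list of $j$.

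For Property 1, place the original taxa according to a selection with $\sum_k2^{-k}\delta_k=0$. Place the twins according to a selection with $\sum_k2^k\delta'_k=0$. Setting $\sigma_{sj}=k+h$ and $\sigma_{st}=2m$, we obtain from (5)

$$\sum_{j\in\Gamma_s}2^{-\sigma_{sj}}=1+2^{-H}\Big(\sum_{k=1}^m2^{-k}\delta_k+\sum_{k=1}^m2^{k-2m-1}\delta_k'\Big)=1.$$

By (2), some phylogeny has this row.

For Property 2, suppose first that the formula is satisfiable. Use a selection with zero defects in both halves. All loads equal one, and (4) gives the required path lengths.

Conversely, take a phylogeny as in Property 2. Then $\sigma_{st}=2m$, and $(\sigma_{sj},\sigma_{tj})\in\Sigma_j\times\Sigma_{j^*}$ for $j\ne s,t$. By (4), this pair has an odd sum and determines the position of $j$. The set $\Sigma_j\times\Sigma_{j^*}$ has either one element or four. In the latter case exactly two of them have an odd sum, and these correspond to the two positions on the list of $j$. So every taxon occupies a position on its list. The first $m$ loads equal one, so all defects vanish by (5), and the formula is satisfiable. $\square$

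The entropy term allows us to enforce the sets $\Sigma_j$ through the objective function.

**Proposition 4.** *Fix a rational $\alpha\in(0,1]$. The block problem with $|R|=2$ is $\mathcal{NP}$-hard. Moreover, given $\mathbf D$ and a partition $\mathcal R$ of $\Gamma$ into pairs, it is $\mathcal{NP}$-hard to decide whether $LB_{\mathcal R}(\alpha)=LB(\alpha)$. Both statements hold for metric matrices whose off-diagonal entries are multiples of $\alpha/2$ in $[\alpha n,2\alpha n]$.*

**Proof.** Apply Proposition 3 to an instance of satisfiability, and let $\mu_j$ be the mean of $\Sigma_j$. Property 1 implies $\mu_j\le n$. Identify $\Gamma$ with a vector space over the field with two elements, in such a way that $s=0$ and $j^*=j+t$. For $i\ne j$, define

$$d_{ij}=\alpha\,(n+\mu_{i+j}).$$

This matrix is symmetric and has the stated entries. It is metric because they lie within a factor of two of each other. It is also invariant under translations of $\Gamma$, so its rows are permutations of one another. By uniqueness of the scaling, all the $\pi_i$ are equal, and $\hat s_{ij}-d_{ij}$ is a constant. Let $\mathcal R$ consist of the pairs $\{i,i+t\}$.

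By (2), adding a constant to all off-diagonal entries adds $|R|$ times that constant to $F_R^\alpha$. We may therefore replace $\mathbf D$ or $\hat{\mathbf S}$ by the matrix $\mathbf M$ with entries $\alpha(\mu_{i+j}-3/2)$. This changes neither the minimizers of the block problems nor the difference between the two bounds.

Put $g_\mu(\sigma)=(\mu-3/2-\sigma)2^{-\sigma}$. Then

$$F_{\{s\}}^\alpha(T,\mathbf M)=\alpha\sum_{j\in\Gamma_s}g_{\mu_j}(\sigma_{sj}),\qquad F_{\{t\}}^\alpha(T,\mathbf M)=\alpha\sum_{j\in\Gamma_s}g_{\mu_j}(\sigma_{tj^*}).$$

Since

$$g_\mu(\sigma+1)-g_\mu(\sigma)=2^{-\sigma-1}\big(\sigma+\tfrac12-\mu\big),$$

the integer minimizers of $g_{\mu_j}$ are exactly the elements of $\Sigma_j$. Let $\gamma=\alpha\sum_{j\in\Gamma_s}\min_{\sigma\in\mathbb Z}g_{\mu_j}(\sigma)$, a rational number computable in polynomial time.

By Property 1, the minimum of $F^\alpha_{\{s\}}$ equals $\gamma$. By Property 2, the minimum of $F^\alpha_{\{s,t\}}$ equals $2\gamma$ if the formula is satisfiable, and it is larger otherwise. By translation invariance, all singletons have the same minimum, and so do all pairs in $\mathcal R$. Hence

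$$LB_{\mathcal R}(\alpha)-LB(\alpha)=\frac n4\Big(\min_{T\in\mathcal T}F^\alpha_{\{s,t\}}(T,\mathbf M)-2\gamma\Big),$$

which vanishes if and only if the formula is satisfiable. $\square$

## 4. On coupling a fixed number of rows when α is zero

The reduction above uses many nontrivial subtrees along one path. In this section we show that, without the entropy term, some optimal phylogeny has only a bounded number of them.

Fix $R\subseteq\Gamma$ with $|R|=r$. We study the function

$$W(T)=\sum_{\{i,j\}\subseteq\Gamma}w_{ij}2^{-\sigma_{ij}},\qquad\text{where }w_{ij}=0\text{ whenever }i,j\notin R. \tag{6}$$

The other weights are arbitrary reals. The block problem with $\alpha=0$ is the case $w_{ij}=|\{i,j\}\cap R|\,m_{ij}$. By enlarging $R$ in (6), we may assume that $r\ge2$.

The *skeleton* of $T$ is its smallest subtree containing $R$. The vertices of degree three in the skeleton cut it into $2r-3$ paths, called *segments*. From each vertex of degree two in the skeleton hangs a rooted binary tree containing no taxon of $R$. We call this tree a *branch*, and we call it *compound* if it has at least two leaves.

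Consider consecutive branches $B_1,\dots,B_m$ on a segment. Delete them together with their attachment vertices. Two rooted binary trees remain, $U$ on the side of $B_1$ and $V$ on the side of $B_m$. For disjoint rooted subtrees $A$ and $B$, we use the balanced average of Desper and Gascuel [9],

$$w(A,B)=\sum_{i\in A}\sum_{j\in B}2^{-h_i-h_j}w_{ij},$$

where depths are measured within $A$ and $B$. Put $a_l=w(U,B_l)$, $b_l=w(V,B_l)$ and $c=w(U,V)$. Apart from the contribution of the pairs inside $U$ or inside $V$, the value of $W(T)$ is

$$\sum_{l=1}^m\big(2^{-l}a_l+2^{l-m-1}b_l\big)+2^{-m}c. \tag{7}$$

To the gap between $B_l$ and $B_{l+1}$ we attach the numbers

$$p_l=2^{-l}(a_{l+1}-a_l),\qquad q_l=2^{l-m}(b_l-b_{l+1}).$$

If we start instead from the shorter sequence $B_k,\dots,B_{k'}$, then each $a_l$ is multiplied by $2^{1-k}$ and each $b_l$ by $2^{k'-m}$. Hence the two numbers attached to a given gap stay the same. If we reverse the sequence, they are exchanged.

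**Proposition 5.** *Suppose that $T$ minimizes $W$, that $m\ge2$, and that $B_1$ is compound. Then*

$$\sum_{l=1}^{m-1}|p_l|\le54\,Q,\qquad\text{where }Q=\sum_{l=1}^{m-1}2^{-l}|q_l|.$$

**Proof.** We compare (7) with the values of three rearrangements that leave $U$ and $V$ intact. In each value, the coefficients of $a_1,\dots,a_m,c$ sum to one, and so do those of $b_1,\dots,b_m,c$. We may thus subtract $a_1$ from every $a_l$, subtract $b_1$ from every $b_l$, and subtract $a_1+b_1$ from $c$.

So assume that $a_1=b_1=0$, and put

$$x_l=2^{-l}a_l,\qquad S=\sum_{l=1}^mx_l,\qquad X=\sum_{l=1}^m|x_l|.$$

Since $b_h-b_{h+1}=2^{m-h}q_h$, we have $|b_l|\le2^mQ$ for all $l$.

*Moving a branch to the front.* Moving $B_l$ in front of $B_1$ changes (7) by

$$\sum_{i<l}2^{-i-1}(a_l-a_i)+\sum_{i<l}2^{i-m-1}(b_i-b_l)=\sum_{i<l}2^{-i-1}(a_l-a_i)+\sum_{h<l}(1-2^{-h})q_h. \tag{8}$$

By optimality, this quantity is nonnegative. Suppose that $a_k<0$, and choose $l\le k$ with $a_l=\min(a_1,\dots,a_k)$. Then $l\ge2$, and the first sum in (8) is at most its first term $a_l/4$. Hence $a_k\ge a_l\ge-4\sum_{h<k}|q_h|$. It follows that

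$$X-S=2\sum_k\max(0,-x_k)\le8\sum_h|q_h|\sum_{k>h}2^{-k}\le8Q. \tag{9}$$

*Splitting the first branch.* Replace $B_1$ by its two child subtrees, attached as consecutive branches. There are two possible orders. The mean of the two resulting values is the value of $m+1$ branches of which the first two have averages $(a_1,b_1)=(0,0)$. This value is

$$\tfrac12S+\sum_l2^{l-m-1}b_l+2^{-m-1}c.$$

It is at least (7), so

$$c\le-2^mS. \tag{10}$$

*Folding all the branches into one.* Join $U$ and $V$ through a single vertex. Let this vertex carry one branch, in which the roots of $B_1,\dots,B_m$ have depths $1,2,\dots,m-1,m-1$. With $\lambda_l=2^{-l}$ for $l<m$ and $\lambda_m=2^{1-m}$, optimality gives

$$\frac12\Big(c+S+x_m+\sum_l\lambda_lb_l\Big)\ge S+\sum_l2^{l-m-1}b_l+2^{-m}c.$$

Using $|b_l|\le2^mQ$, we obtain

$$S\le(1-2^{1-m})c+x_m+3\cdot2^mQ.$$

By (10), this implies $(2^m-1)S\le X+3\cdot2^mQ$. As $m\ge2$, we get $S\le X/3+4Q$.

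Together with (9), the last inequality gives $X\le18Q$. Finally, $p_l=2x_{l+1}-x_l$, so $\sum_l|p_l|\le3X\le54Q$. $\square$

Call the weights *generic* if those on the pairs meeting $R$ are linearly independent over $\mathbb Q$.

**Proposition 6.** *If the weights are generic and $T$ minimizes $W$, then every branch is a rooted caterpillar, and every segment carries at most $1512$ compound branches.*

**Proof.** As a function of the tree structure of one branch $B$, the objective equals a constant plus $\sum_{j\in B}e_j2^{-h_j}$. Here $e_j$ is a combination of the weights $w_{ij}$, $i\in R$, with positive rational coefficients. The $e_j$ are distinct by genericity, so $B$ is a rooted caterpillar by Proposition 1.

Now take a segment with at least two compound branches. Let $B_1,\dots,B_m$ be its branches from the first compound one to the last, and let $\mathcal K$ be the set of indices of the compound branches. Put $t_l=|p_l|+|q_l|$. The tree $U$ contains a taxon of $R$, so genericity gives $a_1\ne a_2$. Hence $\sum_lt_l>0$.

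Fix $k\in\mathcal K$ with $k<m$. Applying Proposition 5 to $B_k,\dots,B_m$ and to its reversal gives

$$\sum_{l\ge k}|p_l|\le54\sum_{l\ge k}2^{k-l-1}|q_l|,\qquad\sum_{l\ge k}|q_l|\le27\sum_{l\ge k}|p_l|.$$

As $28\cdot54=1512$, we obtain

$$\sum_{l\ge k}t_l\le1512\sum_{l\ge k}2^{k-l-1}|q_l|, \tag{11}$$

which also holds trivially for $k=m$. The same argument for $B_k,B_{k-1},\dots,B_1$ gives

$$\sum_{l<k}t_l\le1512\sum_{l<k}2^{l-k}|p_l|. \tag{12}$$

Add (11) and (12), and sum over $k\in\mathcal K$. For each $l$ we have $\sum_{k\le l}2^{k-l-1}\le1$ and $\sum_{k>l}2^{l-k}\le1$. Hence

$$|\mathcal K|\sum_lt_l\le1512\sum_lt_l,$$

and so $|\mathcal K|\le1512$. $\square$

We have not tried to optimize this constant. What matters below is that it is independent of $n$, $r$ and the weights.

**Proposition 7.** *The function (6) can be minimized with $n^{O(r)}$ arithmetic operations and comparisons, and in polynomial time for fixed $r$ and rational weights. In particular, if every block of $\mathcal R$ has at most $r$ taxa, then $LB_{\mathcal R}(0)$ can be computed from $\hat{\mathbf S}$ and $K$ with $n^{O(r)}$ operations.*

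**Proof.** Let $\mathcal T_R$ be the set of phylogenies having the two properties in Proposition 6. This set does not depend on the weights. The minima of $W$ over $\mathcal T_R$ and over $\mathcal T$ are continuous in the weights, and they agree on the dense set of generic weights. Hence they always agree.

Erasing the labels outside $R$ from a member of $\mathcal T_R$ leaves a *template*. A template is determined by the following data:

- the skeleton with its vertices of degree two suppressed, for which there are at most $(2r)^r$ choices;
- for each of the $2r-3$ segments, the number of its branches, and the positions and sizes of at most $1512$ compound ones.

Thus the templates can be listed with $n^{O(r)}$ operations.

Fix a template. The pairs inside $R$ contribute a constant. The cost of putting a taxon $j\notin R$ on an unlabelled leaf $v$ is $\sum_{i\in R}w_{ij}2^{-\sigma_{iv}}$, regardless of the other labels. The best labelling is therefore a linear assignment problem, solvable with $O(n^3)$ operations. We solve it for each template and keep the best result. $\square$

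## 5. On tight bounds near uniform and path-length matrices

We now ask whether any efficiently computable bound can remain tight when a few taxa are added to one of the two tight cases of [3]. For uniform matrices the answer is positive, because the optimum itself can be computed.

**Proposition 8.** *Fix $r$. The BMEP is polynomially solvable on the rational matrices for which there exist a set $R$ of at most $r$ taxa and numbers $e_i$ such that $d_{ij}=e_i+e_j$ for all distinct $i,j\notin R$. This includes the matrices that become uniform after the deletion of $r$ taxa.*

**Proof.** We find $R$ and the $e_i$ by trying every set of at most $r$ taxa and solving a linear system. Put $e_i=0$ for $i\in R$, and $w_{ij}=d_{ij}-e_i-e_j$. These weights have the form (6), and (2) gives $L(T)=W(T)+\sum_ie_i$. Proposition 7 now applies. $\square$

For path-length matrices the answer is negative already for one added taxon, unless $\mathcal P=\mathcal{NP}$. We use the result of Fowler, Paterson and Tanimoto [12] that the following problem is $\mathcal{NP}$-hard: given $N$ congruent closed axis-parallel squares, compute the largest number $\kappa$ of pairwise disjoint ones.

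We may assume that the side $\ell$ and the lower left corners $(x_s,y_s)$ are nonnegative integers bounded by a polynomial in $N$. Indeed, take unit squares and shrink empty strips until all corners lie in $[0,2N]^2$. On each axis, rank the distinct fractional parts starting from zero. Then replace each coordinate by $N$ times its integer part plus the rank of its fractional part. With $\ell=N$, the intersection graph is unchanged. Squares $s$ and $t$ meet exactly when $|x_s-x_t|\le\ell$ and $|y_s-y_t|\le\ell$.

A *caterpillar* is a phylogeny whose internal vertices form a path.

**Proposition 9.** *The BMEP is $\mathcal{NP}$-hard on rational matrices, encoded in binary, that become the path-length matrix of a caterpillar after the deletion of one taxon. Hence no polynomial-time computable lower bound is tight on all these matrices, unless $\mathcal P=\mathcal{NP}$.*

**Proof.** The given caterpillar will encode the horizontal coordinates of the squares, and the additional taxon will encode the vertical ones. Put

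$$\Omega=2N\ell+N,\qquad g=4N+\lceil\log_2(N^2\Omega)\rceil,$$

and for $s=1,\dots,N$ define

$$u_s=2Nx_s+s+1,\qquad v_s=u_s+\Omega,\qquad\rho_s=gy_s+2s-1.$$

The $2N$ integers $u_s,v_s$ are distinct modulo $2N$. The pairs $\{\rho_s,\rho_s+1\}$ are disjoint, because $g\ge2N$. Let $\nu=1+\max_s\max(v_s,\rho_s+1)$, and take $\Gamma=\{0,1,\dots,\nu\}$.

On $\{1,\dots,\nu\}$, let $\mathbf D$ be the path-length matrix of the caterpillar with its leaves in this order. In particular, $d_{ij}=|i-j|+1$ for distinct $i,j\in\{2,\dots,\nu-1\}$. Let $\omega_{st}$ be the length of $[u_s,v_s]\cap[u_t,v_t]$. For $s\ne t$,

$$d_{u_sv_t}+d_{v_su_t}-d_{u_su_t}-d_{v_sv_t}=2\omega_{st}. \tag{13}$$

The number $|u_s-u_t|$ differs from $2N|x_s-x_t|$ by less than $N$. Hence $1\le\omega_{st}\le\Omega$ if $|x_s-x_t|\le\ell$, and $\omega_{st}=0$ otherwise.

*The candidate phylogenies.* Give both $u_s$ and $v_s$ the rank $\rho_s$. Assign the numbers of $\{1,\dots,\nu\}$ outside the pairs $\{\rho_s,\rho_s+1\}$ bijectively as ranks to the other nonzero taxa. Write $\rho(j)$ for the rank of $j$, and consider

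$$\Phi(T)=\sum_{j=1}^\nu\rho(j)2^{-\sigma_{0j}}=\sum_{l=0}^{\nu-1}\ \sum_{j:\rho(j)>l}2^{-\sigma_{0j}}.$$

Apply Proposition 1 to each inner sum, with depths $h_j=\sigma_{0j}$. All the lower bounds are attained exactly when the following two conditions hold:

- each unpaired taxon of rank $l<\nu$ has depth $l$;
- each pair $u_s,v_s$ occupies the depths $\rho_s,\rho_s+1$.

So the minimizers of $\Phi$ are $2^N$ caterpillars $T_z$, $z\in\{0,1\}^N$, in which $u_s$ has depth $\rho_s+z_s$ and $v_s$ has depth $\rho_s+1-z_s$.

*Their lengths.* Each path length in $T_z$ depends on at most two coordinates of $z$. Therefore

$$\sum_{1\le i<j\le\nu}d_{ij}2^{-\sigma_{ij}}=c_0+\sum_sc_sz_s+\sum_{s<t}J_{st}z_sz_t,$$

with coefficients computable in polynomial time.

Suppose that $\rho_s<\rho_t$. For $i\in\{u_s,v_s\}$ and $j\in\{u_t,v_t\}$ we have $2^{-\sigma_{ij}}=\frac12\,2^{h_i}2^{-h_j}$, where

$$2^{h_{u_s}}=2^{\rho_s}(1+z_s),\qquad2^{h_{v_s}}=2^{\rho_s}(2-z_s),$$

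$$2^{-h_{u_t}}=2^{-\rho_t-1}(2-z_t),\qquad2^{-h_{v_t}}=2^{-\rho_t-1}(1+z_t).$$

Together with (13), these identities give

$$J_{st}=\omega_{st}\,2^{-|\rho_s-\rho_t|-1}.$$

Put $\varepsilon=2^{-g\ell-2N-1}$. The number $|\rho_s-\rho_t|$ differs from $g|y_s-y_t|$ by less than $2N$. If squares $s$ and $t$ meet, then $J_{st}\ge\varepsilon$. If they are disjoint, then $\omega_{st}=0$ or $|y_s-y_t|\ge\ell+1$, and in both cases

$$0\le J_{st}\le\varepsilon\,\Omega\,2^{4N-g}\le\varepsilon/N^2.$$

*The additional row.* Let $f_{u_s}=2^{\rho_s+1}(c_s+\varepsilon)$, and let $f_j=0$ for the other taxa. Set

$$A=\sum_{1\le i<j\le\nu}d_{ij}+\sum_j|f_j|,\qquad d_{0j}=2^{\nu+2}A\,\rho(j)+f_j.$$

These distances are positive and have polynomially many bits. The values of $\Phi$ are multiples of $2^{-\nu}$, and $|L(T)-2^{\nu+2}A\,\Phi(T)|\le A$ for every $T$. Hence every optimal phylogeny minimizes $\Phi$, and is one of the $T_z$.

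In $T_z$, the term $f_{u_s}$ contributes $(c_s+\varepsilon)(2-z_s)$ to the length. Thus, for a constant $C$ computable in polynomial time,

$$L(T_z)=C-\varepsilon\sum_sz_s+\sum_{s<t}J_{st}z_sz_t.$$

Suppose that $z$ selects $k$ squares, among which $e$ pairs meet. Deleting one square from each such pair shows that $k-e\le\kappa$. Hence $L(T_z)\ge C-\varepsilon\kappa$. On the other hand, selecting $\kappa$ pairwise disjoint squares gives $L(T_z)\le C-\varepsilon\kappa+\varepsilon/2$. The optimal value of the BMEP therefore determines $\kappa$. $\square$

Adding a large constant to all off-diagonal entries makes the matrix of Proposition 9 metric, keeps its restriction to $\{1,\dots,\nu\}$ additive, and changes $L$ by a constant. So the BMEP is also $\mathcal{NP}$-hard on binary-encoded metric matrices that are additive apart from one taxon.
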